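\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\textsc{Gap}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}

\allowdisplaybreaks

\begin{document}

\title{Positive Solutions of Robust Polynomial Inequalities:\\
A Sharp Threshold under the\\ Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider a strict polynomial inequality with integer coefficients and $v$
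  terms, in any number of variables. We call it $K$-robust if it has a positive
  solution whenever its coefficients are multiplied by factors between $1$ and
  $K$. Hong and Sturm showed that the subtropical method succeeds exactly on the
  inequalities that are $K$-robust for all $K$. We determine how far this
  requirement can be lowered. For every fixed $\kappa$, a positive solution can
  be found in polynomial time for $K=\max\{26,v/(\kappa\log v)\}$. Under the
  Exponential Time Hypothesis, no polynomial-time algorithm achieves any
  $K=o(v/\log v)$. This lower bound holds for polynomials with coefficients
  $\pm1$, where the subtropical method itself achieves $K=v$. It also holds for
  polynomials of degree at most two in each variable. For fixed total degree
  $D\geq2$ the threshold is lower: $K=O(v^{1-1/D})$ can be achieved, and no
  smaller exponent can unless $\mathrm{P}=\mathrm{NP}$.
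\end{abstract}

\section{Introduction}

We ask how \emph{robustly} solvable a polynomial inequality has to be before a
positive solution can be found in polynomial time. Two small polynomials show
what is meant:
\[
  f(x)=-x^2+10^6x-1,\quad g(x)=-x^2+3x-1.
\]
Both are positive at $x=1$. The inequality $g>0$ loses all its positive
solutions when the negative coefficients are doubled, whereas $f>0$ survives
their multiplication by $10^5$. Neither inequality survives all changes of the
coefficients that preserve the signs.

The question arises from subtropical methods \cite{Sturm15,FOSV17}. These are
fast but incomplete procedures, which are used in the analysis of reaction
networks and in SMT solving. Hong and Sturm \cite{HS18} identified the inputs on
which they find a positive solution: the input must be solvable for \emph{all}
coefficients with the given signs. In particular, they fail on $f$ as well as on
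$g$. One would like a fast method with a guarantee of the same kind for a
bounded range of coefficients, and one would like to know how small that range
can be.

Some restriction is unavoidable, since the existence of a positive solution is
NP-hard to decide even for quadratic forms \cite{MK87}. Inequalities with a
single positive term reduce to convex optimization, and this underlies the SAGE
and SONC certificates \cite{CS16,IdW16}. Tropical approximations whose error is
controlled by the number of terms are known for amoebae \cite{AKNR18}. The
largest factor that an inequality survives is the reciprocal of a critical
parameter that Feliu, Ferrer, and Telek \cite{FFT25} describe by discriminants.
The best earlier lower bound that we know for our question comes from combining
the Motzkin--Straus theorem \cite{MS65} with the inapproximability of cliques
\cite{Has99,Zuc07}. For polynomials with $v$ terms it shows that robustness by a
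factor $v^{1/2-\varepsilon}$ is not enough unless $\mathrm{P}=\mathrm{NP}$.

Our main contribution is the exact order of the threshold under the Exponential
Time Hypothesis (ETH). Robustness by any fixed positive multiple of $v/\log v$
is enough for large $v$, and robustness by $o(v/\log v)$ is not. The lower bound
holds for coefficients $\pm1$. It also holds for degree at most two in each
variable, while on multilinear polynomials the subtropical method is complete.
The difficulty is that the reduction may lose only a constant factor. Almost no
terms can be spent on auxiliary constraints, and the exponent two is too small
to enforce a constraint by a high power. We use no PCP theorem for this result.

Several ingredients are borrowed. The algorithm splits the positive terms into
small groups, following Halld\'orsson \cite{Hal00}. The lower bound passes
through a problem with mandatory and optional linear constraints, of the kind
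studied by Amaldi and Kann \cite{AK95}. It excludes short lists of candidates by
hashing, as Marx \cite{Mar13} does for monotone circuits. The hash functions are
residues modulo small primes, which were used for $q$-SUM in \cite{KLM19}. Our
filters are a variant of Lin's threshold graphs \cite{Lin18}, and their explicit
construction combines condensers with small-bias spaces in the manner of
\cite{Raz05,AGHP92}.

We also treat polynomials of fixed total degree $D\geq2$. There the threshold is
$v^{1-1/D}$ up to factors $v^{\varepsilon}$, unless $\mathrm{P}=\mathrm{NP}$.
The upper bound rests on an unconditional inequality, which sharpens a constant
in the proof of Hong and Sturm.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} defines
robustness, and it states and proves the main result. Section~\ref{sec:total}
deals with fixed total degree. Section~\ref{sec:subtropical} draws the
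consequences for subtropical methods.

\section{Notation}\label{sec:notation}

We adopt the matrix notation of \cite{HS18} for a single polynomial, and we
separate the terms by their signs.

\begin{example}\label{ex:first}
  The polynomial $f=6x_1x_2-x_1^2-x_2^2$ has signs, coefficients, and exponents
  \[
    s=\begin{bmatrix}1&-1&-1\end{bmatrix},\quad
    c=\begin{bmatrix}6&1&1\end{bmatrix},\quad
    e=\begin{bmatrix}1&1\\2&0\\0&2\end{bmatrix}.
  \]
  It equals $P-Q$ with $P=6x_1x_2$ and $Q=x_1^2+x_2^2$. The largest value of
  $P/Q$ is $3$. Thus $P-KQ>0$ has a positive solution if and only if $K<3$.
\end{example}

In general, an input polynomial with $v$ terms in $d$ variables is written as
\[
  f=(s\circ c)x^e=P-Q,\quad
  P=\sum_{j\in J^+}c_jx^{e_j},\quad
  Q=\sum_{k\in J^-}c_kx^{e_k}.
\]
Here $s\in\{-1,1\}^v$, the $c_j$ are positive integers, and the rows $e_j$ of
$e\in\N^{v\times d}$ are pairwise different. The sets $J^+$ and $J^-$ contain
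the indices of the positive and the negative signs. The inequality $f>0$ is
trivial when one of them is empty, so our algorithms assume that neither is. We
write $|f|$ for the bit length of $(s,c,e)$.

Logarithms have base $2$, and $x=2^y$ is meant coordinatewise. For each term we
define the affine function $L_j(y)=\lfloor\log c_j\rfloor+e_j\cdot y$, so that
\begin{equation}\label{eq:round}
  2^{L_j(y)}\leq c_jx^{e_j}<2\cdot2^{L_j(y)}\quad\text{for}\quad x=2^y.
\end{equation}
Our algorithms return a solution $x=2^y$ by giving $y\in\Q^d$.

\section{Main Result}\label{sec:main}

\begin{defn}[Robustness and margin]
  Let $K\geq1$. The inequality $f>0$ is \emph{$K$-robust} if
  $(s\circ c')x^e>0$ has a positive solution for every real vector $c'$ with
  $c\leq c'\leq Kc$. The \emph{margin} of $f$ is
  \[
    \rho(f)=\sup_{x>0}\frac{P(x)}{Q(x)}\in[0,\infty].
  \]
\end{defn}

The least favorable choice of $c'$ gives $P-KQ$. Hence $f>0$ is $K$-robust if
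and only if $\rho(f)>K$. It has a parametric positive solution in the sense of
\cite{HS18} if and only if $\rho(f)=\infty$.

\begin{defn}[Gap problem]
  Let $K(v)\geq1$ be a function. The problem $\Gap(K)$ is to decide whether
  $f>0$ has a positive solution, under the promise that it either is
  $K(v)$-robust or has no positive solution.
\end{defn}

ETH states that for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be
decided in time $O(2^{\varepsilon n})$. Randomized ETH makes the same statement
for randomized algorithms with bounded error.

\begin{theorem}[Main]\label{th:main}
  For integers $\kappa\geq1$ let $K_\kappa(v)=\max\{26,\,v/(\kappa\log v)\}$.
  \begin{enumerate}[(i)]
  \item There is an algorithm that solves $v^{O(\kappa)}$ linear programs of
    size $|f|^{O(1)}$, returns only positive solutions of $f>0$, and returns one
    whenever $\rho(f)>K_\kappa(v)$.
  \item Assume ETH. If $K(v)=o(v/\log v)$, then $\Gap(K)$ cannot be solved in
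    polynomial time.
  \item Assume randomized ETH. There is $\gamma>0$ such that, for all
    sufficiently large $\kappa$, $\Gap(K_\kappa)$ cannot be solved in time
    $O(|f|^{\gamma\kappa})$.
  \end{enumerate}
  Parts (ii) and (iii) remain true for inputs with all coefficients in
  $\{-1,1\}$. They also remain true for inputs of degree at most two in each
  variable.
\end{theorem}

The proof takes up the rest of this section.

\subsection{Finding a Solution}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
  Let $b=\lceil\log v\rceil$, and let $\varphi(z)$ be the maximum of $2^{-b}$
  and the functions $2^i(1+z-i)$ for the integers $-b\leq i<b$. These functions
  are secants of $2^z$. Therefore $\varphi$ is convex and piecewise linear, and
  \[
    2^z\leq\varphi(z)\leq2^{-b}+2\cdot2^z\quad\text{for}\quad z\leq b.
  \]
  Let $g=\min\{v,\lceil52\kappa\log v\rceil\}$. Split $J^+$ into
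  $r\leq\lceil v/g\rceil$ groups of size at most $g$. For each group $G$, and
  each $w\in\{0,1,2,4,8,\dots\}^G$ with $6g\leq\sum_jw_j\leq12g$, consider the
  following conditions on $y\in\R^d$ and $\tau\in\R$:
  \begin{gather*}
    L_j(y)-\tau\geq\log w_j\quad(j\in G,\ w_j>0),\qquad
    L_k(y)-\tau\leq b\quad(k\in J^-),\\
    \sum_{k\in J^-}\varphi\bigl(L_k(y)-\tau\bigr)\leq3g.
  \end{gather*}
  With one further variable for each $k$, this is a rational linear program of
  polynomial size. There are at most
  $r\binom{13g}{g}\leq v2^{6g}=v^{O(\kappa)}$ such programs. By
  \eqref{eq:round}, every feasible point yields a solution:
  \[
    Q(2^y)<2\cdot2^\tau\cdot3g\leq2^\tau\sum_{j\in G}w_j\leq P(2^y).
  \]

  Now let $\rho(f)>K_\kappa(v)$. Since $K_\kappa(v)\geq26r$, there is $y$ with
  $P(2^y)>26rQ(2^y)$. Choose $\tau$ with $\sum_{k\in J^-}2^{L_k(y)-\tau}=g$.
  Then $L_k(y)-\tau\leq b$ for all $k\in J^-$, and the sum of the values of
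  $\varphi$ is at most $1+2g\leq3g$. By \eqref{eq:round} we have
  $\sum_{j\in J^+}2^{L_j(y)-\tau}>13rg$, so some group $G$ contributes more than
  $13g$. For $j\in G$ let $w_j$ be the largest element of $\{0,1,2,4,\dots\}$
  not exceeding $2^{L_j(y)-\tau}$. Then $2^{L_j(y)-\tau}\leq2w_j+1$, and hence
  $\sum_jw_j>6g$. While this sum exceeds $12g$, lower a nonzero entry to the
  next admissible value. No step removes more than half of the sum. We thus
  reach an admissible $w$ whose program is satisfied by $(y,\tau)$.
\end{proof}

\subsection{Lists and Filters}

An instance of $q$-SUM consists of disjoint lists $A_1,\dots,A_q$ with
$N=2^\ell$ entries each. Every entry $\sigma\in A=A_1\cup\dots\cup A_q$ has an
integer value with $|\val(\sigma)|\leq N^{4q}$. A \emph{transversal} contains
one entry from each list. It is a \emph{solution} if its values add up to zero.
The following fact is standard, cf.~\cite{PW10}.

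\begin{lemma}\label{le:sum}
  Assume ETH. There is $\varepsilon_0>0$ such that, for all sufficiently large
  $q$, $q$-SUM cannot be decided in time $O(N^{\varepsilon_0q})$. Under
  randomized ETH the same holds for randomized algorithms.
\end{lemma}

\begin{proof}
  By the sparsification lemma \cite{IPZ01} and the textbook reduction from 3-SAT
  \cite{CLRS}, there is $\varepsilon_0>0$ such that Subset Sum with $n$ items
  and all numbers below $10^n$ cannot be decided in time
  $O(2^{\varepsilon_0n})$. Split the items into $q$ parts of size
  $\ell=\lceil n/q\rceil$, padding with zeros. List the subset sums of each
  part, and subtract the target from the entries of the first list.
\end{proof}

For the rest of this section $q\geq2$ is fixed, and $\ell$ is sufficiently large
in terms of $q$. Implied constants may depend on $q$, but the exponent in
$N^{O(1)}$ never does. We put
\[
  m=N^2,\quad t=N^{1/(2q^2)},\quad R=\log(2m)=2\ell+1.
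\]

\begin{defn}[Filters]
  A \emph{$(B,h)$-filter} is a family $S_1,\dots,S_m$ of subsets of $A$, divided
  into $m/B$ \emph{blocks} of $B$ sets each, with two properties:
  \begin{enumerate}[(F1)]
  \item For every transversal, at least $7/8$ of the blocks have a set that
    contains the transversal.
  \item Every subset of a list that has at least $t$ entries is contained in at
    most $h$ of the sets.
  \end{enumerate}
\end{defn}

\begin{lemma}\label{le:filter}
  The following can be computed in time $N^{O(1)}$:
  \begin{enumerate}[(i)]
  \item a $(1,64q\ell)$-filter, by a randomized algorithm with error probability
    $o(1)$;
  \item a $(B,B\ell)$-filter, by a deterministic algorithm, where $B$ is a power
    of two that depends only on $q$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Omit each entry from each set independently with probability $1/(16q)$. By
  Chebyshev's inequality, a given entry is omitted from more than $m/(8q)$ sets
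  with probability at most $16q/m$. There are $qN$ entries, so (F1) holds with
  probability $1-o(1)$. Let $h=64q\ell$, which is less than $t$. The probability
  that some $h$ entries of one list lie in $h$ common sets is at most
  \[
    qN^hm^h\Bigl(1-\frac1{16q}\Bigr)^{h^2}\leq q\,2^{3\ell h-4\ell h}=o(1).
  \]

  (ii) We use the somewhere condensers of \cite{BKSSW10,Raz05,Zuc07}, which have
  the following property. For every $\delta>0$ there are $r_0\in\N$ and
  $\beta>0$ such that, for large $\ell$, there are polynomial-time computable
  maps $\pi_1,\dots,\pi_{r_0}\colon\{0,1\}^\ell\to\{0,1\}^{\ell'}$ with
  $\ell'\geq\beta\ell$ as follows. If $X$ has min-entropy at least $\delta\ell$,
  then $(\pi_1(X),\dots,\pi_{r_0}(X))$ is within statistical distance $o(1)$ of
  a mixture of distributions, each of which has a component of min-entropy at
  least $0.9\ell'$.

  Take $\delta=1/(2q^2)$, and identify each list with $\{0,1\}^\ell$. Let $X$ be
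  uniform on a set $T$ with $|T|\geq t$. Then $|\pi_r(T)|\geq2^{0.9\ell'-1}$ for
  some $r$. Otherwise the event that every component lies in its $\pi_r(T)$
  would have probability $1$ for the tuple and less than $1/2$ for the mixture.
  Append a zero bit if necessary, so that the outputs have even length $2n$, and
  regard them as elements of $\F_{2^n}^2$. We obtain
  \begin{equation}\label{eq:condense}
    |T|\geq t\quad\Longrightarrow\quad\max_r|\pi_r(T)|\geq2^{1.7n}.
  \end{equation}
  In particular $\beta\ell/2\leq n\leq\ell$.

  Put $B=2^{qr_0}$, and choose different nonzero elements
  $\omega_1,\dots,\omega_{m/B}$ of $\F_m$. Any $n$ of the vectors
  $(\omega_j,\omega_j^2,\dots,\omega_j^n)$ are linearly independent over $\F_m$,
  and hence over $\F_2$. Read the $j$th vector as the $2\ell n$ coefficients of
  a polynomial $g_j$ over $\F_2$, and define
  \[
    \chi_j\colon\F_{2^n}^2\to\F_2,\quad
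    \chi_j(\xi,\zeta)=\Tr\bigl(\zeta g_j(\xi)\bigr).
  \]
  Fix a set $J$ of $n$ indices and prescribe the values of $\chi_j$ for
  $j\in J$. For given $\xi$ this is a square linear system for $\zeta$ over
  $\F_2$. The trace form is nondegenerate, so the number of solutions is at most
  the number of subsets $I\subseteq J$ with $\sum_{j\in I}g_j(\xi)=0$. For
  nonempty $I$ this equation has fewer than $2\ell n$ roots $\xi$. Hence the
  prescribed values are taken at no more than $2^n(1+2\ell n)<2^{1.7n}$ points.

  The $j$th block consists of the following sets, one for each
  $b\in\F_2^{q\times r_0}$:
  \[
    \bigcup_{i=1}^q\bigl\{\,\sigma\in A_i\mid
    \chi_j(\pi_r(\sigma))=b_{ir}\text{ for all }r\,\bigr\}.
  \]
  Every transversal lies in exactly one set of every block. If $T\subseteq A_i$
  lies in a set of block $j$, then $\chi_j$ is constant on each $\pi_r(T)$. For
  $|T|\geq t$, the count above and \eqref{eq:condense} show that this happens
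  for fewer than $n$ blocks. So $T$ lies in at most $Bn\leq B\ell$ sets.
\end{proof}

From now on we fix an instance of $q$-SUM and a $(B,h)$-filter of one of these
two kinds. In both cases $B$ is constant and $\ell\leq h=O(\ell)$.

\subsection{A System of Linear Forms}

\begin{lemma}\label{le:forms}
  In time $N^{O(1)}$ one can compute a set $\mathcal F$ of at most $2m$ linear
  forms in $a_1,\dots,a_m$, $\lambda$, and $O(N)$ further variables. The
  coefficients of $\lambda$ are integers of absolute value at most $N^6$, and
  all other coefficients lie in $\{-1,0,1\}$. Moreover:
  \begin{enumerate}[(i)]
  \item If the instance has a solution, then for every $\lambda>0$ the other
    variables can be chosen so that all forms are at most $-\lambda$, all $a_j$
    are at most $-1$, and at least $7/8$ of the blocks have an index $j$ with
    $a_j=-1$.
  \item If the instance has no solution, then at every point where $\lambda>0$
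    and all forms are at most $N\lambda$, at most $h$ of the $a_j$ exceed
    $-N\lambda$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\Pi$ be the set of the first $\lceil5q\ell t^q\rceil$ primes. These are
  at most $N^{1/(2q)+o(1)}$. For $p\in\Pi$ let $Y_p$ be the set of all
  $y\in(\Z/p\Z)^q$ with $y_1+\dots+y_q=0$. Then
  $\sum_p|Y_p|\leq N^{1/2+o(1)}\leq N$. With new variables $z_\sigma$ and
  $w_{p,y}$, let $\mathcal F$ consist of
  \begin{align}
    &-z_\sigma &&(\sigma\in A),\label{eq:f1}\\
    &w_{p,y}-\sum_{\substack{\sigma\in A_i\\ \val(\sigma)\equiv y_i\bmod p}}z_\sigma
      &&(p\in\Pi,\ y\in Y_p,\ 1\leq i\leq q),\label{eq:f2}\\
    &N^6\lambda-\sum_{y\in Y_p}w_{p,y} &&(p\in\Pi),\label{eq:f3}\\
    &a_j+\sum_{\sigma\notin S_j}z_\sigma-N^2\lambda &&(1\leq j\leq m).\label{eq:f4}
  \end{align}
  These are at most $(2q+1)N+m\leq2m$ forms.

  (i) Fix a solution. Put $z_\sigma=(N^7+1)\lambda$ on its entries and
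  $z_\sigma=\lambda$ elsewhere. Put $w_{p,y}=N^7\lambda$ if $y$ is its vector of
  residues modulo $p$, and $w_{p,y}=-\lambda$ otherwise. Finally put
  \[
    a_j=\min\Bigl\{-1,\ (N^2-1)\lambda-\sum_{\sigma\notin S_j}z_\sigma\Bigr\}.
  \]
  Then all forms are at most $-\lambda$. If $S_j$ contains the solution, then
  the last sum is at most $qN\lambda$, and so $a_j=-1$. Now apply (F1).

  (ii) By homogeneity assume $\lambda=1$. Let
  $T=\{\,\sigma\in A\mid z_\sigma\geq N^3\,\}$, and let $p\in\Pi$. By
  \eqref{eq:f3}, some $y\in Y_p$ has $w_{p,y}\geq N^5-1$. By \eqref{eq:f2},
  every list $A_i$ then has an entry in $T$ whose value is congruent to $y_i$.
  Thus each $p\in\Pi$ divides the sum of some transversal within $T$.

  Every such sum is nonzero and less than $2^{5q\ell}$ in absolute value, so it
  has fewer than $5q\ell$ prime factors. Hence $T$ contains at least $t^q$
  transversals, and $|T\cap A_i|\geq t$ for some $i$. By (F2), at most $h$ of
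  the sets $S_j$ contain $T$. For any other $j$, \eqref{eq:f1} gives
  $\sum_{\sigma\notin S_j}z_\sigma\geq N^3-qN^2$. Then \eqref{eq:f4} gives
  $a_j\leq N+(q+1)N^2-N^3\leq-N$.
\end{proof}

\subsection{Two Families of Hard Polynomials}

We regard each real variable as the logarithm of a positive variable. Then $2^F$
is a Laurent monomial for every integer linear form $F$. Multiplication by a
monomial or by a positive constant does not change the margin, so we may work
with Laurent polynomials with rational coefficients.

\begin{lemma}\label{le:hard}
  In time $N^{O(1)}$ one can compute a polynomial $f$ with $v\geq m$ terms such
  that
  \[
    \rho(f)\geq\frac{v}{2^{13}B^4h}
  \]
  if the instance has a solution, and $f(x)<0$ for all $x>0$ otherwise. One can
  require either that all coefficients lie in $\{-1,1\}$, or that $f$ has degree
  at most two in each variable.
\end{lemma}

\begin{proof}[Proof for coefficients $\pm1$]
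  Consider first
  \[
    P=\sum_{j=1}^m2^{a_j},\quad
    Q=4h+4m\cdot2^{-\lambda}+\sum_{j=1}^m2^{Ra_j}+\sum_{F\in\mathcal F}2^F.
  \]
  If the instance has a solution, take the point from Lemma~\ref{le:forms}(i)
  with $\lambda=R$. There $P\geq m/(4B)$ and $Q\leq4h+2+\frac12+1\leq8h$.

  If it has none, suppose that $P\geq Q$ at some point, and let $a=\max_ja_j$.
  From $2^{Ra}\leq Q\leq P\leq m2^a$ we obtain $a\leq1$, and thus $Q\leq2m$. It
  follows that $\lambda\geq1$ and that all forms are at most $R\leq N\lambda$.
  Lemma~\ref{le:forms}(ii) now yields $P\leq2h+m2^{-N}<4h<Q$, a contradiction.

  With a new variable $\theta$, replace the coefficients $4h$ and $4m$ by
  \[
    \sum_{i=1}^{2h}\bigl(2^{i\theta}+2^{-i\theta}\bigr)\quad\text{and}\quad
    \sum_{i=1}^{2m}\bigl(2^{i\theta}+2^{-i\theta}\bigr).
  \]
  Each sum is at least the number it replaces, with equality at $\theta=0$. So
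  both conclusions persist. After expansion all monomials are different, and
  $m\leq v\leq9m$. When the instance has a solution, the margin is at least
  $m/(32Bh)\geq v/(288Bh)$.
\end{proof}

The terms $2^{Ra_j}$ are not available in degree two. We will replace $Ra_j$ by
a sum of copies of $a_j$. This multiplies the number of negative terms by about
$\log m$, and we compensate by indexing the positive terms with the edges of a
sparse graph.

\begin{proof}[Proof for degree two]
  Let $M$ be the power of two with $2\ell\leq M<4\ell$.

  \emph{The graph.} Take the $m/B$ blocks as vertices. Greedily construct a
  maximal graph with degrees at most $M/B$ and without cycles of length at most
  $g=2\lceil\log h\rceil$. By maximality, any two vertices of degree less than
  $M/B$ have distance less than $g$. So there are at most
  $M^g=2^{O(\log^2\ell)}\leq m/(2B)$ such vertices, and the graph has at least
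  $mM/(4B^2)$ edges. Any set of at most $h$ vertices spans at most $2h$ edges.
  Otherwise it would contain a subgraph of minimum degree at least three, and
  that subgraph would have a cycle of length at most $g$.

  Join two indices $j,j'\in\{1,\dots,m\}$ if their blocks are adjacent, and call
  the resulting edge set $E$. All degrees are at most $M$, and
  $mM/4\leq|E|\leq mM/2$. Any set of at most $h$ indices spans at most
  $h'=2B^2h$ edges.

  \emph{The copies.} Introduce variables $b_{ji}$ for $j\leq m$ and $i\leq M$,
  where $b_{j1}=a_j$. Put
  \[
    \bar b_j=\frac1M\sum_ib_{ji},\quad\delta_{ji}=b_{ji}-\bar b_j,
  \]
  and let $|\delta|$ be the Euclidean norm of $\delta$. For each edge
  $\eta=\{j,j'\}$ select two variables $b_{ji}$ and $b_{j'i'}$, using no
  variable twice. Put
  \[
    u_\eta=b_{ji}+b_{j'i'},\quad\bar u_\eta=\bar b_j+\bar b_{j'},\quad
    \delta_\eta=u_\eta-\bar u_\eta.
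  \]

  Let $\epsilon$ be uniformly distributed on the $2m(M-1)$ vectors
  $\pm H\otimes H'$. Here $H$ is a row of the Sylvester--Hadamard matrix of
  order $m$, and $H'$ is a nonconstant row of that of order $M$. Moments of
  $\epsilon$ of odd order vanish. By orthogonality,
  $\E[\epsilon_{ji}\epsilon_{j'i'}]=0$ for $j\neq j'$, and
  \[
    \E\bigl[\epsilon_{ji}\langle\epsilon,b\rangle\bigr]=\frac{M}{M-1}\delta_{ji},\quad
    \E\bigl[\langle\epsilon,b\rangle^2\bigr]=\frac{M}{M-1}|\delta|^2.
  \]
  Define $G=\E\,2^{\langle\epsilon,b\rangle}$. By symmetry
  $G=\E\cosh(\langle\epsilon,b\rangle\ln2)$. The function $\cosh\sqrt z$ is
  convex and increasing, so Jensen's inequality gives
  \begin{equation}\label{eq:norm}
    G\geq\cosh(|\delta|\ln2)\geq\max\{1,2^{|\delta|-1}\}.
  \end{equation}
  For an edge $\eta$ as above, the weight
  $W=(1+\epsilon_{ji})(1+\epsilon_{j'i'})$ lies in $[0,4]$ and has mean $1$.
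  Jensen's inequality with this weight gives
  \begin{equation}\label{eq:edge}
    2^{\delta_\eta M/(M-1)}=2^{\E[W\langle\epsilon,b\rangle]}
    \leq\E\bigl[W2^{\langle\epsilon,b\rangle}\bigr]\leq4G.
  \end{equation}

  \emph{The polynomial.} Substitute the constant $R$ for $\lambda$, and define
  \[
    P=\sum_{\eta\in E}2^{u_\eta},\quad Q=8h'Z,\quad
    Z=G+\sum_{j=1}^m2^{M\bar b_j}+\sum_{\eta\in E}2^{M\bar u_\eta}
    +\sum_{F\in\mathcal F}2^F.
  \]
  All exponents lie in $\{-1,0,1\}$, and the coefficients have $N^{O(1)}$ bits.
  Multiplication by the product of all variables and by a common denominator
  therefore gives an integer polynomial of degree at most two in each variable.
  A positive monomial involves exactly two of the $b_{ji}$, and no negative one
  does. So nothing cancels, and $m\leq|E|\leq v\leq4mM$.

  \emph{The instance has a solution.} Take the point from
  Lemma~\ref{le:forms}(i), with $b_{ji}=a_j$ for all $i$. Then $G=1$, and each
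  of the three sums in $Z$ is at most $1$. Hence $Q\leq64B^2h$. The blocks
  without an index $j$ with $a_j=-1$ touch at most $mM/(8B^2)$ edges of the
  graph on the blocks. At least $mM/(8B^2)$ edges of that graph remain, and each
  of them yields an $\eta\in E$ with $2^{u_\eta}=1/4$. Therefore
  \[
    \rho(f)\geq\frac{mM/(32B^2)}{64B^2h}\geq\frac{v}{2^{13}B^4h}.
  \]

  \emph{The instance has no solution.} Consider an arbitrary point. By
  \eqref{eq:norm} we have $Z\geq1$ and $|\delta|\leq1+\log Z$. By
  \eqref{eq:edge}, every positive term satisfies
  \[
    2^{u_\eta}=\bigl(2^{M\bar u_\eta}\bigr)^{1/M}
    \bigl(2^{\delta_\eta M/(M-1)}\bigr)^{1-1/M}\leq4Z.
  \]
  We claim that all but $h'$ edges satisfy $u_\eta\leq\log Z-\log|E|$. This
  implies $P\leq4h'Z+Z<Q$, as required.

  Suppose first that $\log Z\geq\sqrt N$. Since
  $\sum_\eta\delta_\eta^2\leq2|\delta|^2$, at most $8\leq h'$ edges have
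  $\delta_\eta>|\delta|/2$. All others satisfy
  \[
    u_\eta\leq\frac{\log Z}{M}+\frac{1+\log Z}{2}\leq\log Z-\log|E|,
  \]
  because $\log|E|=O(\ell)$.

  Suppose now that $\log Z<\sqrt N$. Then all forms in $\mathcal F$ are at most
  $N\lambda$. By Lemma~\ref{le:forms}(ii), at most $h$ indices $j$ have
  $a_j>-N$, and these span at most $h'$ edges. Every other edge $\eta=\{j,j'\}$
  has an endpoint $j$ with $a_j\leq-N$. Using $\bar b_{j'}\leq(\log Z)/M$, we
  obtain
  \[
    u_\eta\leq(a_j+2|\delta|)+(\bar b_{j'}+|\delta|)
    \leq-N+4\sqrt N+3\leq-\log|E|.
  \]
  As $\log Z\geq0$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii) and (iii)]
  There is an absolute constant $C$ such that the construction of $f$, including
  the filter, takes time $O(N^C)$. Note that $\log v\geq2\ell$.

  For (ii), use the deterministic filter. If the instance has a solution, then
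  $\rho(f)\geq v/(2^{13}B^5\log v)$, which exceeds $K(v)$ for large $\ell$. An
  algorithm for $\Gap(K)$ with running time $O(|f|^a)$, $a\geq1$, would thus
  decide $q$-SUM in time $O(N^{Ca})$ for every $q\geq2$. This contradicts
  Lemma~\ref{le:sum}.

  For (iii), use the random filter with $q=\lfloor\kappa/2^{19}\rfloor$. If the
  instance has a solution, then $\rho(f)\geq v/(2^{18}q\log v)>K_\kappa(v)$ for
  large $\ell$. Put $\gamma=\varepsilon_0/(2^{21}C)$. An algorithm for
  $\Gap(K_\kappa)$ with running time $O(|f|^{\gamma\kappa})$ would decide
  $q$-SUM with bounded error in time $O(N^{C+C\gamma\kappa})$. For large
  $\kappa$ the exponent is at most $\varepsilon_0q$, which again contradicts
  Lemma~\ref{le:sum}.
\end{proof}

\begin{example}
  Degree two cannot be lowered to degree one. Let $f$ be multilinear, let
  $j\in J^+$, and put $n=2e_j-(1,\dots,1)$. For $k\neq j$, the number
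  $(e_j-e_k)\cdot n$ is the Hamming distance of $e_j$ and $e_k$, which is at
  least $1$. Hence $\rho(f)=\infty$, and the subtropical method succeeds.
\end{example}

\section{Fixed Total Degree}\label{sec:total}

The polynomials of Lemma~\ref{le:hard} have large total degree. We now show that
this is necessary, and we determine the exponent of the threshold for each fixed
total degree.

\begin{theorem}\label{th:total}
  Let $D\geq2$ be fixed, and consider inputs of total degree at most $D$.
  \begin{enumerate}[(i)]
  \item There is an algorithm that solves fewer than $v$ linear programs of
    polynomial size, returns only positive solutions of $f>0$, and returns one
    whenever $\rho(f)>2^{2D+3}(D+1)\,v^{1-1/D}$.
  \item For $0<\varepsilon<1-1/D$, the problem $\Gap(v^{1-1/D-\varepsilon})$ is
    NP-hard.
  \end{enumerate}
\end{theorem}

Part (i) rests on the following lemma. It says that in low degree the positive
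terms cannot all be as large as possible at the same point.

\begin{lemma}\label{le:holder}
  Let $f$ have total degree at most $D$, and let $\gamma>0$. Suppose that
  $c_jx^{e_j}\leq\gamma\max_{k\in J^-}c_kx^{e_k}$ for all $j\in J^+$ and all
  $x>0$. Then
  \[
    \rho(f)\leq\gamma(D+1)\,v^{1-1/D}.
  \]
\end{lemma}

\begin{proof}
  The hypothesis implies that every variable occurring in $P$ occurs in $Q$. We
  discard the variables that do not occur at all. Fix $x>0$, and put
  \[
    q_k=\frac{c_kx^{e_k}}{Q(x)}\quad(k\in J^-),\qquad
    \mu_i=\sum_{k\in J^-,\ e_{ki}>0}q_k\quad(1\leq i\leq d).
  \]
  Then $\mu_i>0$ and $\sum_i\mu_i\leq D$. Since $q_k\leq1$ and
  $\sum_ie_{ki}\leq D$, we have
  \[
    q_k\leq\prod_iq_k^{e_{ki}/D}\leq\prod_i\mu_i^{e_{ki}/D}=(\mu^{e_k})^{1/D}.
  \]
  So at the point $x'$ with $x'_i=x_i\mu_i^{-1/D}$, every negative term is at
  most $Q(x)$. The hypothesis at $x'$ gives
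  $c_jx^{e_j}\leq\gamma Q(x)(\mu^{e_j})^{1/D}$ for $j\in J^+$. The $e_j$ are
  pairwise different, so
  $\sum_j\mu^{e_j}\leq(1+\sum_i\mu_i)^D\leq(D+1)^D$. By H\"older's inequality,
  \[
    \frac{P(x)}{Q(x)}\leq\gamma\sum_{j\in J^+}(\mu^{e_j})^{1/D}
    \leq\gamma\,v^{1-1/D}\Bigl(\sum_{j\in J^+}\mu^{e_j}\Bigr)^{1/D}
    \leq\gamma(D+1)\,v^{1-1/D}.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:total}]
  (i) For $j\in J^+$ let $J_j$ be the set of all $k\in J^-$ such that every
  variable of $x^{e_k}$ occurs in $x^{e_j}$. Then
  $|J_j|\leq\binom{2D}{D}\leq4^D$. The $j$th linear program is
  \[
    L_j(y)-L_k(y)\geq
    \begin{cases}
      2D+2&\text{for }k\in J_j,\\
      2+\lceil\log v\rceil&\text{for }k\in J^-\setminus J_j.
    \end{cases}
  \]
  By \eqref{eq:round}, each feasible $y$ satisfies
  $Q(2^y)<2^{L_j(y)}\leq P(2^y)$.

  If $\rho(f)$ exceeds the stated bound, then the hypothesis of
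  Lemma~\ref{le:holder} fails for $\gamma=2^{2D+3}$. By \eqref{eq:round} there
  are then $j$ and $y$ with $L_j(y)-L_k(y)>2D+2$ for all $k\in J^-$. Decrease
  the coordinates $y_i$ with $e_{ji}=0$. This changes neither $L_j$ nor the
  $L_k$ with $k\in J_j$, and it makes the other $L_k$ arbitrarily small. So the
  $j$th program is feasible.

  (ii) For every $\delta>0$ it is NP-hard to distinguish graphs on $n$ vertices
  with independence number $\alpha\leq n^\delta$ from those with
  $\alpha\geq n^{1-\delta}$ \cite{Has99,Zuc07}. Fix a rational
  $\delta\leq\varepsilon/2$. In the spirit of \cite{MS65}, put
  \[
    P=\sum_I\prod_{i\in I}x_i,\quad
    Q_0=\sum_ix_i^D+n^{2D}\sum_{\substack{i<j\\\{i,j\}\text{ an edge}}}x_i^{D-1}x_j,
  \]
  where $I$ runs through the independent sets of size $D$. These forms have no
  common monomial. Let $f=P-(\lfloor n^\delta\rfloor+2)^DQ_0$, which has
  $v\leq2n^D$ terms.

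  By homogeneity it suffices to consider $x>0$ with $\max_ix_i=1$. Then
  $Q_0\geq1$. If the set $\{\,i\mid x_i>1/n\,\}$ contains an edge, then
  $Q_0>n^D\geq P$. Otherwise $\sum_ix_i\leq\alpha+1$, and $P\leq(\alpha+1)^D$.
  Thus $\alpha\leq n^\delta$ implies $f<0$ on the positive orthant.

  If $\alpha\geq n^{1-\delta}$, let $x$ tend to the indicator vector of a
  maximum independent set. This gives
  \[
    \rho(f)\geq\frac{\binom\alpha D}{\alpha(n^\delta+2)^D}
    =\Omega\bigl(n^{D-1-\delta(2D-1)}\bigr).
  \]
  Since $\delta(2D-1)<\varepsilon D$, this exceeds $v^{1-1/D-\varepsilon}$ for
  large $n$.
\end{proof}

\section{Consequences for Subtropical Methods}\label{sec:subtropical}

By \cite[Theorem~4 and Corollary~7]{HS18}, the subtropical method of
\cite{Sturm15} succeeds on $f>0$ if and only if
\[
  C(n)\ :=\ \bigwedge_{k\in J^-}\ \bigvee_{j\in J^+}\ (e_j-e_k)\cdot n\geq1
\]
has a real solution. Hong and Sturm derive $C(n)$ from the solvability of one
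test instance, whose coefficients are $1$ and $-2v$. For polynomials with
coefficients $\pm1$, their argument therefore already gives a finite robustness
guarantee. We can now say how good that guarantee is.

\subsection{A Single Inequality}

\begin{corollary}\label{co:sub}
  Consider polynomials $f$ with all coefficients in $\{-1,1\}$.
  \begin{enumerate}[(i)]
  \item The subtropical method succeeds whenever $\rho(f)\geq v$. If $f$ has
    total degree at most $D$, it also succeeds whenever
    $\rho(f)>(D+1)v^{1-1/D}$.
  \item Assume ETH, and let $1\leq K(v)=o(v/\log v)$. No polynomial-time method
    whose answers ``satisfiable'' are always correct gives that answer for all
    such $f$ with $\rho(f)>K(v)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Suppose that $C(n)$ has no solution. Then at every $x>0$, each positive
  monomial is at most the largest negative one, since otherwise a multiple of
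  $\log x$ would solve $C(n)$. Hence $\rho(f)\leq|J^+|<v$, and
  Lemma~\ref{le:holder} applies with $\gamma=1$. This proves (i). A method as in
  (ii) would solve $\Gap(K)$, contrary to Theorem~\ref{th:main}(ii).
\end{proof}

Put plainly, on these inputs the guarantee of the subtropical method can be
improved by a factor of order $\log v$, and under ETH no polynomial-time method
improves it by more. Part (i) also shows that, in total degree at most $D$, the
number $2v$ in the test instance can be replaced by $(D+1)v^{1-1/D}$. The next
example shows that this exponent is optimal, without any complexity assumption.

\begin{example}
  Let $D\geq2$ and $f=\sum_{i=1}^dx_i-1-\sum_{i=1}^dx_i^D$, so that $v=2d+1$.
  Since $x_i\leq\max\{1,x_i^D\}$, the condition $C(n)$ has no solution. At
  $x_1=\dots=x_d=d^{-1/D}$ we find $P/Q=d^{1-1/D}/2$.
\end{example}

\subsection{Several Inequalities}

A system $P_i-Q_i>0$, $1\leq i\leq u$, is $K$-robust if and only if the
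inequalities $P_i>KQ_i$ have a common positive solution. Let $v$ bound the
number of terms of each polynomial. For fixed $u$, Theorem~\ref{th:main}(i)
carries over. One chooses a group and weights for each inequality, and solves
the $u$ linear programs together, with a common $y$ and separate variables
$\tau$. The lower bounds apply as they stand.

When $u$ is part of the input, no amount of robustness helps unless
$\mathrm{P}=\mathrm{NP}$. Translate a clause such as
$X_1\lor\lnot X_2\lor X_3$ into $x_1+x_2^{-1}+x_3-3>0$, and clear denominators.
A satisfying assignment gives solutions $x_i=r^{\pm1}$, $r\to\infty$, so the
system is $K$-robust for all $K$. Conversely, a positive solution gives a
satisfying assignment, in which $X_i$ is true if and only if $x_i>1$.

Our lower bounds use a growing number of variables, and we have not determined
the threshold when $d$ is small compared with $v$. We also do not know whether
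Theorem~\ref{th:main}(ii) holds when coefficients $\pm1$ and degree two in each
variable are required simultaneously.

\end{document}
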